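\documentclass[notitlepage,prx,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle #1|}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\FF{\mathbb{F}}
\def\cX{\mathcal{X}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cZ{\mathcal{Z}}
\def\cV{\mathcal{V}}
\def\cL{\mathcal{L}}

\begin{document}

\title{Minimal circuits for universal approximation with a duplication-free quantum neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A duplication-free quantum neural network applies classical sigmoids to expectation values measured on single copies of its input. Hou \emph{et al.} showed that it is universal in the $L^2$ norm, provided that its circuits can prepare arbitrary states. We determine how large the circuits really have to be. For quantum or amplitude-encoded data of real dimension $D$, the least number of trainable angles per circuit is exactly $D-1$. An explicit ansatz with $D-1$ angles is universal in the uniform norm, with a quantitative error bound. With one angle fewer, every ansatz fails on every open set, for any finite set of observables, any continuous activation and any width. Below this threshold we find the optimal trade-off between gates and data copies: an $n$-qubit network needs $\Theta\big(n+\log\binom{D+k}{k}/\log(nk)\big)$ gates per circuit to reproduce all $k$-copy models. This holds with absolute constants for all $n\ge2$ and $k\ge1$, and is attained without ancillas.
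\end{abstract}

\maketitle

\section{Introduction}

Quantum machine learning uses parameterized circuits as trainable models for classical and quantum data. A basic question about any such model is which functions it can approximate. For classical networks with one hidden layer, any continuous non-polynomial activation gives universality~\cite{Leshno}. A quantum neural network (QNN) needs a separate source of nonlinearity, since an expectation value is linear in the input density matrix~\cite{Wu,Bashir}.

One source is repetition of the data. Quantum circuit learning~\cite{Mitarai} and the circuit-centric quantum classifier (CCQ)~\cite{Schuld} act on several copies of the input, while re-uploading models encode it many times~\cite{Perez,Minimal}. For circuits whose data encoding grows with the accuracy, there are now universality theorems, error bounds and resource constraints~\cite{Goto,Gonon,Yu,Tang,Noisy,Shaya}. Hou, Zhou, Li, Jin and Wang~\cite{Hou} took another route. Their duplication-free QNN (DQNN) keeps one copy of the data in its register and passes the measured expectation values through classical sigmoids. Their main theorem states that the outputs are dense in $L^2$. It gives no error bound, and it lets the circuits prepare arbitrary states. Their complexity estimate, on the other hand, assumes circuits of size polynomial in the number of qubits. This leaves open which circuits make the DQNN universal, and what it can do with smaller ones.

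We answer both questions. Theorem~\ref{thm1} strengthens $L^2$ density to uniform approximation with an error bound, uses an explicit ansatz, and shows that its number of angles is exactly minimal. In particular, polynomial-size circuits cannot make the DQNN universal. Theorem~\ref{thm2} determines, up to absolute constants, how many gates replace $k$ copies of the data. As a consequence we obtain the sharp worst-case error for smooth targets under a gate budget.

\section{Two measures of circuit cost}\label{sec:cost}

Throughout, the register has $n\ge2$ qubits, $N=2^n$, and logarithms are to base $2$. The data space $\cX$ is the set of unit vectors of a space $\mathbb{E}$, taken up to a global phase. It is a compact manifold of real dimension $D$, with invariant probability measure $\mu$. We treat both kinds of data in Ref.~\cite{Hou}:
\begin{itemize}
\item \emph{Quantum data:} $\mathbb{E}=\CC^N$ and $D=2N-2$.
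\item \emph{Classical data} in $\RR^d$, $d\ge2$: $\mathbb{E}$ is the real span of $\ket0,\dots,\ket d$, with $n=\lceil\log(d+1)\rceil$ and $D=d$. Amplitude encoding maps open sets of data onto open subsets of $\cX$ (Appendix~\ref{app:poly}).
\end{itemize}
In both cases $N/2\le D\le 2N$.

The first measure of cost is the number of trainable angles. An \emph{ansatz with $p$ angles} is a unitary $U(\bm\theta)$ whose entries are trigonometric polynomials in $\bm\theta\in\RR^p$. After rescaling the angles, this covers all circuits made of Pauli rotations, controlled rotations and arbitrary fixed unitaries. An angle may be shared by many gates. The second measure is the number of \emph{gates}, where a gate is an arbitrary unitary on any two qubits.

Our benchmark is the set of all functions that can be measured on $k$ copies of the data,
\begin{equation}
\cP_k=\big\{x\mapsto \operatorname{Tr}[O(\ket x\bra x)^{\otimes k}] : O=O^\dagger\big\}.
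\end{equation}
It contains every expectation value of a $k$-copy CCQ. Its dimension is $\binom{N+k-1}{k}^2$ for quantum data and $\binom{d+2k}{d}$ for classical data. We write
\begin{equation}
m_k=\dim\cP_k-\dim\cP_{k-1},\qquad \mathcal{E}_k(f)=\min_{g\in\cP_k}\|f-g\|_\infty .
\end{equation}
The spaces $\cP_k$ increase with $k$, and $\mathcal{E}_k(f)\to0$ for every continuous $f$ by the Stone--Weierstrass theorem.

\section{DQNN and its universality threshold}

A DQNN with circuits $U_j$ and observables $B_i$ has the output
\begin{equation}\label{eq:dqnn}
q(x)=\sum_{j=1}^{n_{\rm cir}}\sum_{i}\alpha_{ij}\,\sigma\big(a_{ij}(\bra xU_j^\dagger B_iU_j\ket x-c_{ij})\big),
\end{equation}
where $\sigma(u)=1/(1+e^{-u})$, $a_{ij}>0$, $c_{ij}\in[0,1]$ and $\alpha_{ij}\in\RR$. We call it a \emph{fidelity network} if every $B_i$ equals $\ket{0^n}\bra{0^n}$. The measured values are then $|\langle z_j|x\rangle|^2$, and we call the states $\ket{z_j}=U_j^\dagger\ket{0^n}$ its \emph{probes}.

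Theorem 1 of Ref.~\cite{Hou} states that fidelity networks with unrestricted probes are dense in $L^2$. Since Eq.~\eqref{eq:dqnn} does not depend on the global phase of $x$, the target there must be understood as a function on $\cX$. Our first result sharpens this theorem.

\begin{theorem}\label{thm1}
The least number of angles in an ansatz that makes the DQNN universal on $\cX$ is $D-1$. More precisely:

(a) There is an explicit ancilla-free ansatz with $D-1$ angles and $O(D)$ gates with the following property. For each $k\ge1$ one can fix $m_k$ settings of its angles so that, for every continuous $f:\cX\to\RR$ and every $\epsilon>0$, a fidelity network on these $m_k$ circuits, with $2k+4$ sigmoids per circuit, satisfies
\begin{equation}\label{eq:error}
\|f-q\|_\infty\le\mathcal{E}_k(f)+\epsilon .
\end{equation}
For quantum data, no fixed set of fewer than $m_k$ probes achieves Eq.~\eqref{eq:error} for all $f$ and $\epsilon$, with any number of sigmoids.

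(b) Fix finitely many ans\"atze, each with at most $D-2$ angles, and finitely many observables. For every nonempty open $\Omega\subset\cX$ there are $f\in\bigcup_k\cP_k$ and $\delta>0$ such that every DQNN built from them satisfies
\begin{equation}
\int_\Omega|f-q|\,d\mu\ge\delta .
\end{equation}
This holds for any number of circuits, and even if each sigmoid is replaced by an arbitrary continuous function.
\end{theorem}

The proof is given in Appendix~\ref{app:thm1}. The threshold is $2^{n+1}-3$ for $n$-qubit states and $d-1$ for data in $\RR^d$. The ansatz in (a) is a state-preparation circuit in which one angle is frozen at one radian. Part (a) gives density in $L^r(\nu)$ for every $1\le r<\infty$ and every finite Borel measure $\nu$ on $\cX$, so it contains the theorem of Ref.~\cite{Hou}.

The layered circuit of Ref.~\cite{Hou} has $6n$ angles per layer and finitely many gate orders at each depth. Part (b) therefore gives the following corollary.

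\begin{corollary}
If a DQNN built from that circuit with at most $n_{\rm lay}$ layers is universal on some nonempty open set, then $n_{\rm lay}\ge(D-1)/(6n)$. This holds even when all $4^n$ Pauli observables are measured.
\end{corollary}

Thus adding circuits cannot make up for a lack of depth. We next ask what smaller circuits achieve. Let $G_k$ be the least $G\ge1$ such that every function in $\cP_k$ is a uniform limit of fidelity networks with at most $G$ gates per circuit. Equivalently, $G_k$ is the least gate budget with which Eq.~\eqref{eq:error} can be met for all $f$ and $\epsilon$.

\begin{theorem}\label{thm2}
For both kinds of data, all $n\ge2$ and all $k\ge1$,
\begin{equation}\label{eq:Gk}
G_k=\Theta\left(n+\frac{\log\binom{D+k}{k}}{\log(nk)}\right),
\end{equation}
with absolute constants. The upper bound uses no ancillas.
\end{theorem}

The proof is given in Appendix~\ref{app:thm2}. For quantum data, a network below this budget misses some target completely: it does no better than the zero function. Let $\Delta_S$ be the Laplace--Beltrami operator of the unit sphere of $\CC^N$.

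\begin{corollary}\label{cor2}
Consider quantum data and fidelity networks $q$ with at most $G\ge1$ gates per circuit. Suppose that $G_k>G$ for some $k$, and let $\kappa$ be the least such $k$. Then some nonzero $h\in\cP_\kappa$ is orthogonal in $L^2(\mu)$ to all these networks, and for every $s>0$,
\begin{equation}\label{eq:sobolev}
\sup_{\|(-\Delta_S)^{s/2}f\|_2\le1}\ \inf_q\|f-q\|_2=\big[4\kappa(\kappa+N-1)\big]^{-s/2},
\end{equation}
where $f$ ranges over functions on $\cX$. There is an absolute constant $C$ such that $\kappa=\Theta(G\log G/n)$ whenever $Cn\le G\le\sqrt N$.
\end{corollary}

In that range the worst-case error is $\Theta\big((NG\log G/n)^{-s/2}\big)$, with constants depending only on $s$.

\section{Resource comparison among QNN models}

A $k$-copy CCQ occupies $nk$ qubits. By Theorem~\ref{thm2}, a DQNN reproduces it on $n$ qubits with $O(n+nk/\log(nk))$ gates per circuit. For large $k$, each circuit thus has fewer gates than the CCQ has qubits. The price is the number of circuits, which is at most $\dim\cP_k$ in our construction. The error bounds of Refs.~\cite{Gonon,Yu,Tang,Noisy} concern a different resource, since those circuits access a classical input repeatedly.

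The closest results on gate counts concern unitary designs. A sufficiently accurate $2k$-design supplies a suitable set of probes. Indeed, if $f\in\cP_k$ is nonzero then $f^2$ has positive Haar mean, so $f$ cannot vanish on all the probes, and Lemma~\ref{lem:criterion} applies. Li \emph{et al.}~\cite{Designs} recently proved that designs of order $k=n^{\Omega(1)}$ and constant relative error have optimal size $\Theta\big(\log\binom{N^2+k}{k}/\log(nk)\big)$. This has the same order as Eq.~\eqref{eq:Gk} for $n^{\Omega(1)}\le k\le N^{\gamma}$ with fixed $\gamma<1$, and we claim no saving over designs there. For $k=N^{1\pm o(1)}$, however, $G_k$ is asymptotically smaller than the cost of both designs and general state preparation. At $k=N$ the saving is a factor of $n$ (Table~\ref{tab}). Lower bounds for designs therefore do not carry over to the DQNN. We do use the count of circuit polynomials from Refs.~\cite{BHH,Designs}, and Lemma~\ref{lem:jets} turns it into an obstruction to approximation.

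\begin{table}[htb]
\centering
\begin{tabular}{c|c|c|c}
\hline\hline
Copies $k$ & Arbitrary probes~\cite{Hou} & Unitary designs~\cite{Designs} & $G_k$ (Theorem~\ref{thm2})\\
\hline
$n^c$, $c>0$ & $N$ & $nk/\log n$ & $nk/\log n$\\
$N^\gamma$, $0<\gamma<1$ & $N$ & $k$ & $k$\\
$N$ & $N$ & $N$ & $N/n$\\
$N^\gamma$, $1<\gamma<2$ & $N$ & $k$ & $N$\\
\hline\hline
\end{tabular}
\caption{Order of the number of gates per circuit, for fixed $c$ and $\gamma$.}
\label{tab}
\end{table}

\section{Comparison with classical approximation theory}

If $f$ is $s$ times continuously differentiable, Jackson's theorem on the sphere~\cite{Ragozin} gives a polynomial of degree at most $2k$ within $O(k^{-s})$ of $f$. Averaging it over the global phase shows that $\mathcal{E}_k(f)=O(k^{-s})$. Since $m_k=O(k^{D-1})$, the minimal ansatz achieves
\begin{equation}
\|f-q\|_\infty=O\big(n_{\rm cir}^{-s/(D-1)}\big),
\end{equation}
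with a constant depending on $f$, $s$ and $D$. The exponent equals the optimal one for sums of classical ridge functions in $D$ variables~\cite{Maiorov,Geuchen}.

Several of our tools are classical. Extracting polynomials from a smooth activation is standard~\cite{Leshno,Mhaskar}. Lemma~\ref{lem:criterion} is the projective form of the link between radial approximation and zeros of harmonic polynomials, studied by Lin and Pinkus~\cite{LinPinkus} and Agranovsky and Quinto~\cite{AQ}. Quadratic cones on which harmonic polynomials vanish were studied in Refs.~\cite{Armitage,AK}. Counting derivatives to rule out superpositions goes back to work on Hilbert's thirteenth problem~\cite{Ostrowski,VH}. The upper bound in Theorem~\ref{thm2} combines random coin weighing~\cite{ER,GK} with monomial isolation, as used in identity testing~\cite{KS}, and with Lupanov's idea of sharing one subcircuit among many blocks~\cite{Lupanov}.

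\section{Conclusion}

Universality of the DQNN requires exactly $D-1$ angles and $\Theta(D)$ gates per circuit. Smaller circuits reproduce all $k$-copy models up to a number of copies given by Eq.~\eqref{eq:Gk}. As in Ref.~\cite{Hou}, these statements concern one classical hidden layer and exact expectation values. We have not bounded the output weights or the number of measurement shots, and the constants in Theorem~\ref{thm2} are far from optimized. Finding the optimal gate count under a shot budget is a natural next problem.

\appendix

\section{Encoded data and polynomial functions}\label{app:poly}

The amplitude encoding of Ref.~\cite{Hou} sends $\bm x\in\RR^d\setminus\{0\}$ to the state proportional to $(\bm x,\|\bm x\|/(1+\|\bm x\|))$. Dividing by the last amplitude gives the point $\bm x+\bm x/\|\bm x\|$ in an affine chart of $\cX$. The encoding is therefore a diffeomorphism onto an open subset of $\cX$.

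We identify $\cP_k$ with the real polynomials in the real coordinates of $x\in\mathbb{E}$ that satisfy $f(\lambda x)=|\lambda|^{2k}f(x)$ for all scalars $\lambda$. The inclusion $\cP_{k-1}\subset\cP_k$ is then multiplication by $\|x\|^2$. The Euclidean Laplacian $\Delta$ maps $\cP_k$ to $\cP_{k-1}$, so its kernel $\cH_k$ has dimension at least $m_k$. We write $x=(x_0,x')$, where $x_0$ is the amplitude of $\ket{0^n}$, and $F_z(x)=|\langle z|x\rangle|^2$.

\begin{lemma}\label{lem:sigmoid}
Every polynomial of degree at most $k$ is a uniform limit on $[0,1]$ of linear combinations of $2k+4$ functions $\sigma(a(t-c))$ with $a>0$ and $c\in\{0,1\}$.
\end{lemma}

\begin{proof}
The Taylor coefficient $\sigma_j$ of $\sigma(u)=\frac12+\frac12\tanh\frac u2$ at $0$ is nonzero for every odd $j$. For odd $j\le k+1$, solve the Vandermonde system $\sum_{i=1}^{k+2}w_ii^l=\delta_{lj}$, $0\le l\le k+1$. As $\eta\downarrow0$,
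\[
\frac1{\sigma_j\eta^j}\sum_{i=1}^{k+2}w_i\,\sigma(i\eta(t-c))\longrightarrow(t-c)^j
\]
uniformly on $[0,1]$. The same sigmoids serve for every $j$. Since $t^j-(t-1)^j$ has degree exactly $j-1$, the limits span all polynomials of degree at most $k$.
\end{proof}

We use the Fischer inner product $[f,g]=(f(\partial)g)(0)$ on real polynomials. It is invariant under orthogonal maps, distinct monomials are orthogonal, and $[\|x\|^2f,g]=[f,\Delta g]$.

\begin{lemma}\label{lem:criterion}
Let $\cZ\subset\cX$ be nonempty.

(i) Suppose that no nonzero $h\in\cH_j$ with $j\le k$ vanishes on $\cZ$. Then every $f\in\cP_k$ is a uniform limit of fidelity networks with at most $\dim\cP_k$ fixed probes in $\cZ$ and $2k+4$ sigmoids per probe.

(ii) If $h\in\cH_j$ vanishes on $\cZ$, then $h$ is orthogonal in $L^2(\mu)$ to every fidelity network with probes in $\cZ$.
\end{lemma}

\begin{proof}
(i) For $g\in\cP_j$ and a unit vector $z$ we have $[F_z^j,g]=\gamma_jg(z)$, where $\gamma_j=[F_z^j,F_z^j]>0$. To see this, take $z=\ket{0^n}$ by invariance. Only monomials free of $x'$ contribute, and $g(x_0,0)=g(z)|x_0|^{2j}$.

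Suppose that a nonzero $f\in\cP_k$ is Fischer-orthogonal to all the functions $\|x\|^{2(k-j)}F_z^j$ with $z\in\cZ$ and $0\le j\le k$. Then $f,\Delta f,\dots,\Delta^kf$ all vanish on $\cZ$. The last nonzero member of this list is harmonic, contrary to the hypothesis. Hence these functions span $\cP_k$. Choose a basis among them and apply Lemma~\ref{lem:sigmoid} with $t=F_z(x)$.

(ii) We show that $\int h\,g(F_z)\,d\mu=0$ for $z\in\cZ$ and continuous $g$. Again take $z=\ket{0^n}$. Average $h$ over the linear isometries of $\mathbb{E}$ that preserve the line of $z$. This leaves the integral unchanged and produces a harmonic polynomial
\[
\bar h=\sum_{i=0}^jb_i|x_0|^{2(j-i)}\|x'\|^{2i},\qquad b_0=h(z)=0 .
\]
Suppose that $i\ge1$ is the least index with $b_i\ne0$. The coefficient of $|x_0|^{2(j-i)}\|x'\|^{2i-2}$ in $\Delta\bar h$ is then $2i(2i+D-2)b_i\neq0$, since $x'$ has $D$ real coordinates. This is impossible, so $\bar h=0$.
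\end{proof}

\section{Proof of Theorem 1}\label{app:thm1}

We use two standard facts about ancilla-free circuits.
\begin{itemize}
\item[(F1)] A one-qubit gate with $j$ controls costs $O(j^2)$ gates~\cite{Barenco}.
\item[(F2)] A $Y$ or $Z$ rotation with a separate angle for each value of $r$ control qubits costs $O(2^r)$ CNOT and one-qubit gates. Any diagonal unitary or state preparation on $n$ qubits costs $O(N)$ gates~\cite{Mottonen,Shende}.
\end{itemize}

\subsection{The ansatz}

We construct a circuit that prepares exactly the states in
\[
\cZ_*=\{z\in\cX:|z_0|=\cos1\}.
\]
The ansatz is its inverse. Starting from $\ket{0^n}$, apply the following steps.
\begin{enumerate}
\item Rotate the first qubit to $\cos1\ket0+\sin1\ket1$.
\item For $j=1,\dots,n-1$, apply to qubits $j,j+1$ the real rotation $\ket{10}\mapsto\cos\theta_j\ket{10}+\sin\theta_j\ket{01}$ that fixes $\ket{00}$ and $\ket{11}$.
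\item For each $j$, condition on the first $j$ qubits being $0^{j-1}1$. For $l=j+1,\dots,n$, apply a $Y$ rotation to qubit $l$, with a separate angle for each value of qubits $j+1,\dots,l-1$.
\item Apply an independent phase to each of $\ket1,\dots,\ket{N-1}$.
\end{enumerate}
By (F1) and (F2), the cost is $O(N+\sum_jj^22^{n-j})=O(N)$.

The $N-2$ angles of steps 2 and 3 label the internal vertices of a binary tree with leaves $1,\dots,N-1$. The root receives the amplitude $\sin1$. A vertex with angle $\theta$ passes its amplitude to its children with factors $\cos\theta$ and $\sin\theta$. Every real vector of norm $\sin1$ on the leaves arises in this way. With step 4 we obtain $\cZ_*$ for quantum data, using $2N-3=D-1$ angles.

For classical data we omit step 4, and keep an angle only where both subtrees contain a leaf in $\{1,\dots,d\}$. We fix the other angles at $0$ or $\pi/2$, so that no amplitude reaches the remaining leaves. This leaves $d-1=D-1$ angles and again gives $\cZ_*$.

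\subsection{Proof of part (a)}

Put $Q_t(x)=|x_0|^2-t\|x'\|^2$ and $\tau=\cot^21$. The zero set of $Q_\tau$ is the cone over $\cZ_*$. The number $\tau$ is transcendental, since otherwise $e^{2i}$ would be algebraic, contrary to Lindemann's theorem.

We claim that no nonzero $h\in\cH_j$ vanishes on $\cZ_*$. This is clear for $j=0$, so let $j\ge1$ and suppose that $h$ vanishes there. With $u=\operatorname{Re}x_0$ we have $Q_\tau=u^2-w$, where $w$ is a polynomial in the other real coordinates. Division in $u$ gives $h=Q_\tau g+r_0+ur_1$, with $r_0,r_1$ independent of $u$. On the nonempty open set $w>0$ we have $r_0\pm\sqrt w\,r_1=0$, so $r_0=r_1=0$. Thus $h=Q_\tau g$ with $g$ homogeneous of degree $2j-2$.

Consider the linear map $T_t:g\mapsto\Delta(Q_tg)$ on homogeneous polynomials of degree $2j-2$. Using the monomial basis, we see that $\det T_t$ is a polynomial in $t$ with integer coefficients. It is nonzero at $t=-1$, because $[g,T_{-1}g]=[\|x\|^2g,\|x\|^2g]>0$ for $g\ne0$. Since $\tau$ is transcendental, $\det T_\tau\ne0$. Now $T_\tau g=\Delta h=0$ forces $g=0$, which proves the claim.

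The subspace $Q_\tau\cP_{k-1}$ of $\cP_k$ vanishes on $\cZ_*$. Hence the evaluations at points of $\cZ_*$ span a space of functionals on $\cP_k$ of dimension at most $m_k$. Choose $m_k$ points whose evaluations span it. If $h\in\cH_j$, $j\le k$, vanishes at these points, then $\|x\|^{2(k-j)}h$ vanishes on all of $\cZ_*$, and so $h=0$. Applying Lemma~\ref{lem:criterion}(i) to a best approximation of $f$ in $\cP_k$ gives Eq.~\eqref{eq:error}.

For quantum data every probe lies in $\cX$. Since $\dim\cH_k\ge m_k$, any set of fewer than $m_k$ probes lies in the zero set of a nonzero $h\in\cH_k$. By Lemma~\ref{lem:criterion}(ii), Eq.~\eqref{eq:error} fails for $f=h$ and small $\epsilon$. \qed

\subsection{Proof of part (b)}

\begin{lemma}\label{lem:jets}
Let $\mathcal{F}\subset\cP_1$ and $\cV_k=\operatorname{span}\{\varphi^j:\varphi\in\mathcal{F},\ 0\le j\le k\}$, as functions on $\cX$. Suppose that $\dim\cV_k<\binom{D+k}{k}$. For every nonempty open $\Omega\subset\cX$, some $f\in\cP_k$ has positive $L^1(\Omega)$ distance from the span of the functions $g\circ\varphi$, where $\varphi\in\mathcal{F}$ and $g$ is continuous.
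\end{lemma}

\begin{proof}
The map $x\mapsto\ket x\bra x$ is a smooth embedding of $\cX$. After shrinking $\Omega$, we may therefore choose coordinates $\xi_1,\dots,\xi_D\in\cP_1$ on it. Every polynomial of degree at most $k$ in $\xi$ belongs to $\cP_k$.

Let $\{v_i\}$ be a basis of $\cV_k$. The matrix $(\partial^\beta v_i(\xi))$, with rows indexed by $i$ and columns by multi-indices $|\beta|\le k$, has more columns than rows. Near a point $\xi^0$ where its rank is maximal, the rank is constant. Cramer's rule then gives a smooth, nowhere vanishing kernel vector $(\ell_\beta(\xi))$ on a neighborhood of $\xi^0$. There the operator
\[
\cL=\sum_{|\beta|\le k}\ell_\beta(\xi)\partial^\beta
\]
annihilates $\cV_k$. It also annihilates $g\circ\varphi$ for every smooth $g$. Indeed, let $g_k$ be the Taylor polynomial of $g$ of degree $k$ at $\varphi(\xi)$. Then $g\circ\varphi$ and $g_k\circ\varphi\in\cV_k$ have the same derivatives at $\xi$ up to order $k$.

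Choose $\beta$ with $\ell_\beta(\xi^0)\ne0$ and put $f=(\xi-\xi^0)^\beta$. Then $\cL f(\xi^0)\ne0$. Choose a smooth bump function $\eta$ near $\xi^0$ with $\int\eta\,\cL f\,d\xi\ne0$. Integration by parts gives
\[
\int(\cL^*\eta)f\,d\xi\ne0,\qquad\int(\cL^*\eta)(g\circ\varphi)\,d\xi=0 .
\]
The second identity extends to continuous $g$ by uniform approximation on the compact range of $\varphi$. Integration against $\cL^*\eta\,d\xi$ is a bounded functional on $L^1(\Omega,\mu)$, and the lemma follows.
\end{proof}

Let $\mathcal{F}$ consist of the functions $\varphi_{\bm\theta}(x)=\bra xU(\bm\theta)^\dagger BU(\bm\theta)\ket x$ for the $R$ given pairs of an ansatz and an observable. They are trigonometric polynomials of degree at most some $\Lambda$ in each angle. For a fixed pair and $j\le k$, every $\varphi_{\bm\theta}^j$ lies in the span of its Fourier coefficients in $\bm\theta$, which are fixed functions of $x$. Therefore
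\[
\dim\cV_k\le R(k+1)(2\Lambda k+1)^{D-2}=O(k^{D-1}).
\]
This is less than $\binom{D+k}{k}\ge k^D/D!$ for large $k$, and Lemma~\ref{lem:jets} proves (b). \qed

\begin{remark}
The same proof allows ancillas in a fixed initial state. The restriction to finitely many ans\"atze cannot be dropped: Clifford+$T$ circuits of unbounded size have no angles, and their probes are dense.
\end{remark}

\section{Proofs of Theorem 2 and Corollary 2}\label{app:thm2}

Write $\Gamma(a,b)=\log\binom{a+b}{a}$, which is symmetric and increasing. For positive integers $a,b,r$,
\begin{equation}\label{eq:Gamma}
r\Gamma(a,b)\le\Gamma(ra,rb),\qquad\Gamma(a,rb)\le r\Gamma(a,b),\qquad\Gamma(a,b)\ge a\log(1+b/a).
\end{equation}
The first inequality follows by choosing subsets in $r$ separate blocks. The others follow from $\binom{a+b}{a}=\prod_{i=1}^a(1+b/i)$. In particular, $\Gamma(a,b)\ge\min(a,b)$ and $\Gamma(D,k)=\Theta(\Gamma(N,k))$.

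\subsection{The lower bound}

There are at most $n^{2G}$ ways to place $G$ gates. For each placement, the measured value is a polynomial in the $32G$ real and imaginary parts of the gate entries, of degree at most $2$ in each. Its coefficients are functions of $x$. Expanding its powers gives, in the notation of Lemma~\ref{lem:jets},
\[
\dim\cV_k\le n^{2G}(k+1)(2k+1)^{32G}\le(3nk)^{33G}.
\]
That lemma yields $G_k\ge\Gamma(D,k)/(33\log(3nk))$.

If $2G\le n-2$, each circuit leaves two qubits untouched, so every probe has zero amplitude on $y=01\cdots1$. All outputs are then invariant under $x_y\mapsto-x_y$, while the nonzero function $\operatorname{Re}(x_0\bar x_y)\in\cP_1$ changes sign. This also applies to classical data, since $y=N/2-1\le d$. Hence $G_k\ge(n-1)/2$, which completes the lower bound.

\begin{remark}
Ancillas do not change the order of this bound. They replace $n^{2G}$ by $(n+2G)^{2G}$, and we may assume $G\le nk$ because $\Gamma(D,k)=O(nk)$. Measuring all Pauli observables instead of the projector multiplies the dimension bound by $4^n$, which still gives $G\ge(\Gamma(D,k)-2n)/(33\log(3nk))$.
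\end{remark}

\subsection{The upper bound}

It suffices to treat quantum data, since the classical case follows by restriction. By Lemma~\ref{lem:criterion}(i), we need only the following statement.

\begin{proposition}\label{prop:hit}
Every nonzero $f\in\cP_k$ is nonzero at some state prepared from $\ket{0^n}$ by $O(n+\Gamma(N,k)/\log(nk))$ gates without ancillas.
\end{proposition}

In the main case we will write an open set of states using four multiplexed rotations, and replace each rotation by a cheap one while keeping $f$ nonzero. The replacement rests on a family of signs that detects every short integer vector. An \emph{elementary sign} on $\FF_2^b$ is a function $(-1)^{1_E}$, where $E$ is an affine subspace or is empty. We use the fact that the values of a uniformly random affine map over $\FF_2$ are uniform and pairwise independent.

\begin{lemma}\label{lem:signs}
For integers $b\ge0$ and $L\ge2$ there are $\chi_1,\dots,\chi_J:\FF_2^b\to\{\pm1\}$, each a product of at most $8L^2(b+1)$ elementary signs, with
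\[
J=O\big(\sqrt L\,(b+\log L)+\Gamma(2^b,L)/\log L\big),
\]
such that every nonzero $u:\FF_2^b\to\mathbb{Z}$ with $\|u\|_1\le L$ has $\chi_j\cdot u\ne0$ for some $j$.
\end{lemma}

\begin{proof}
Choose $l$ with $2L\le2^l<4L$, and let $E$ be the zero set of a random affine map $\FF_2^b\to\FF_2^l$. If $y\in T$ and $|T|\le L$, then
\[
\Pr[E\cap T=\{y\}]\ge2^{-l}(1-L2^{-l})\ge\frac1{8L}.
\]
There are at most $2^{bL}$ such pairs $(T,y)$. Take $R=8L^2(b+1)$ independent sets. Since $2^{bL}e^{-R/(8L)}<1$, we can fix $E_1,\dots,E_R$ so that each pair satisfies $E_i\cap T=\{y\}$ for some $i$.

Let $\chi=\prod_i(-1)^{\varepsilon_i1_{E_i}}$ with independent uniform bits $\varepsilon_i$. For $|T|\le L$, the linear map $\varepsilon\mapsto(\sum_i\varepsilon_i1_{E_i}(y))_{y\in T}$ is onto $\FF_2^T$. The values of $\chi$ on $T$ are therefore independent uniform signs. If $u$ has $t$ nonzero entries, $1\le t\le L$, the Littlewood--Offord inequality of Erd\H{o}s~\cite{Erdos} gives
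\[
\Pr[\chi\cdot u=0]\le2^{-t}\binom{t}{\lfloor t/2\rfloor}\le\min(1/2,\,t^{-1/2}).
\]
Among the vectors with $\|u\|_1\le L$, at most $(2^{b+1}L)^{\sqrt L}$ have $1\le t\le\sqrt L$. Counting positive and negative parts shows that there are at most $2^{2\Gamma(2^b,L)}$ in total. Hence $J$ independent copies of $\chi$ fail with probability at most
\[
(2^{b+1}L)^{\sqrt L}\,2^{-J}+2^{2\Gamma(2^b,L)}L^{-J/4}.
\]
This is less than $1$ for some $J$ of the stated order.
\end{proof}

For $\phi:\FF_2^{n-1}\to\RR$ and a Pauli matrix $P\in\{Y,Z\}$, define the multiplexed rotation
\[
\mathsf{R}_P(\phi)=\sum_ye^{i\phi(y)P}\otimes\ket y\bra y .
\]
The two choices of $P$ are conjugate by a one-qubit gate. We call the gate count of $\mathsf{R}_Z(\phi)$ the \emph{cost} of $\phi$. It obeys four rules, none of which needs ancillas.
\begin{itemize}
\item[(C1)] The cost of a sum is at most the sum of the costs.
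\item[(C2)] A function of $r$ linear forms in $y$ costs $O(2^r+n^2)$. Change coordinates with $O(n^2)$ CNOT gates, apply (F2), and change back.
\item[(C3)] Multiplying by an elementary sign $(-1)^{1_E}$ adds $O(n^2)$. Conjugate by an $X$ gate on the first qubit controlled on $y\in E$, using a change of coordinates and (F1).
\item[(C4)] A function supported at one point costs $O(n^2)$, since $\theta1_{\{y\}}=\frac\theta2-\frac\theta2(-1)^{1_{\{y\}}}$.
\end{itemize}

\begin{lemma}\label{lem:compress}
Let $n\ge20$, and let $K$ be an integer with $n^{24}\le K\le2N^{9/8}$. Let $S$ be a nonempty set of vectors $v:\FF_2^{n-1}\to\mathbb{Z}$ with $\|v\|_1\le K$, and let $\Psi(\phi)=\sum_{v\in S}c_ve^{iv\cdot\phi}$ with all $c_v\ne0$. Then $\Psi(\phi)\ne0$ for some $\phi$ of cost $O(\Gamma(N,K)/\log K)$.
\end{lemma}

\begin{proof}
Fix $v\in S$ with $\|v\|_1$ maximal. We construct a linear space of cheap functions on which the frequency $v$ differs from all the others. Choose $A=2^r$ with $K^{3/4}\le A<2K^{3/4}$, so that $A\le4N^{27/32}\le N/2$. Put
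\[
\lambda=K/A=\Theta(K^{1/4}),\qquad L=\lceil4\lambda\rceil,\qquad b=n-1-r.
\]

\emph{Step 1: spreading $v$ over blocks.} Call $y$ heavy if $|v_y|>\sqrt\lambda$. There are at most $K/\sqrt\lambda$ heavy points. Let $\pi:\FF_2^{n-1}\to\FF_2^r$ be a random affine map, and let $w_t$ be the sum of $|v_y|$ over the non-heavy points with $\pi(y)=t$. Its mean $\bar w$ is at most $\lambda$. By pairwise independence, its variance is at most $\sqrt\lambda K/A=\lambda^{3/2}$. If $w_t>2\lambda$, then $w_t\le2(w_t-\bar w)^2/\lambda$. Taking expectations, we find a map $\pi$ with
\[
\sum_{t:\,w_t>2\lambda}w_t\le2A\sqrt\lambda=2K/\sqrt\lambda .
\]
Let $T$ consist of the heavy points and the points with $v_y\ne0$ and $w_{\pi(y)}>2\lambda$. Since $v$ is integer valued, $|T|\le3K/\sqrt\lambda=O(K^{7/8})$.

Choose linear coordinates $y=(y',y'')\in\FF_2^r\times\FF_2^b$ such that $\pi$ depends only on $y'$. Call the set of points with a given $y'$ a block. Each block $\mathcal{B}$ then satisfies
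\begin{equation}\label{eq:load}
\sum_{y\in\mathcal{B}\setminus T}|v_y|\le2\lambda .
\end{equation}

\emph{Step 2: isolating $v$.} Take $\chi_1,\dots,\chi_J$ from Lemma~\ref{lem:signs}. Let $\Phi$ be the linear space of all functions
\[
\phi(y)=\sum_{j=1}^J\vartheta_j(y')\chi_j(y'')+\phi_T(y),
\]
where the real functions $\vartheta_j$ are arbitrary and $\phi_T$ is any real function supported on $T$. Suppose that $\tilde v\in S$ and that $u=\tilde v-v$ is orthogonal to $\Phi$. Then $u$ vanishes on $T$, and its restriction to each block is orthogonal to all $\chi_j$. On each block, therefore, $u$ is either zero or has $\ell_1$ norm greater than $L\ge4\lambda$. In the second case Eq.~\eqref{eq:load} gives
\[
\sum_{y\in\mathcal{B}\setminus T}|\tilde v_y|>4\lambda-2\lambda\ge\sum_{y\in\mathcal{B}\setminus T}|v_y| .
\]
So $u\ne0$ would imply $\|\tilde v\|_1>\|v\|_1$, contrary to the choice of $v$. Thus the character $e^{iv\cdot\phi}$ of $\Phi$ differs from those of all other members of $S$. Distinct characters are linearly independent, so $\Psi$ does not vanish identically on $\Phi$.

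\emph{Step 3: counting gates.} By (C1)--(C4), each $\phi\in\Phi$ costs $O(J(A+L^2n^3)+n^2|T|)$. We have $n^3\le K^{1/8}$, so $L^2n^3=O(A)$. We also have $\log K=O(n)$ and $\log L\ge\frac14\log K$. The cost is therefore
\[
O\big(n^2K^{7/8}+A\,\Gamma(2^b,L)/\log K\big).
\]
Since $AL\le6K$, Eq.~\eqref{eq:Gamma} gives $A\,\Gamma(2^b,L)\le\Gamma(N/2,6K)\le6\Gamma(N,K)$. Finally, $n^3K^{7/8}$ is at most $K$ and also at most $2n^3N^{63/64}=O(N)$. It is therefore $O(\Gamma(N,K))$, and the first term is $O(\Gamma(N,K)/\log K)$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
For bounded $n$ the claim follows from (F2), so we assume that $n$ is large.

\emph{Case 1: $k\le n^{24}$.} Choose a monomial in the amplitudes and their conjugates that occurs in $f$. It involves at most $2k$ amplitudes. Setting the others to zero leaves a nonzero polynomial, so $f$ is nonzero at a state with at most $2k$ nonzero amplitudes. Li and Luo~\cite[Theorem 1]{LiLuo} proved that every $n$-qubit state with $t$ nonzero amplitudes can be prepared exactly, without ancillas, by $O(n+nt/\log n)$ gates. This suffices, because here $\Gamma(N,k)\ge k\log(N/k)\ge nk/2$ and $\log(nk)=O(\log n)$.

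\emph{Case 2: $k\ge N^{9/8}$.} Now $\Gamma(N,k)\ge N\log(k/N)\ge\frac19N\log k$ and $\log(nk)\le2\log k$. General state preparation with $O(N)$ gates suffices.

\emph{Case 3: $n^{24}<k<N^{9/8}$.} Let $\Pi$ be the projector onto $\ket+^{\otimes(n-1)}$, and put $W=I\otimes\Pi+Z\otimes(I-\Pi)$. This unitary fixes $\ket+^{\otimes n}$ and costs $O(n^2)$ gates by (F1). Consider the states
\[
z(\phi_1,\dots,\phi_4)=\mathsf{R}_Z(\phi_1)\mathsf{R}_Y(\phi_2)\,W\,\mathsf{R}_Z(\phi_3)\mathsf{R}_Y(\phi_4)\ket+^{\otimes n}.
\]
We have $iY\ket+=\ket-$ and $iZ\ket+=i\ket-$. The derivative of $z$ at the origin therefore has image $\mathcal{T}+W\mathcal{T}$, where $\mathcal{T}=\ket-\otimes\CC^{N/2}$. The space $W\mathcal{T}$ contains $\ket+\otimes\ker\Pi$, so the image is the whole orthogonal complement of $\ket+^{\otimes n}$. Thus $z$, as a map into $\cX$, is a submersion at the origin, and its range contains an open set. A nonzero homogeneous polynomial cannot vanish on such a set. Hence $f(z(\phi_1,\dots,\phi_4))\ne0$ for some $\phi_1,\dots,\phi_4$.

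Hold $\phi_2,\phi_3,\phi_4$ fixed. Each amplitude of $z$ is a linear combination of the functions $e^{\pm i\phi_1(y)}$. So $f(z)$ is a nonzero trigonometric polynomial in $\phi_1$ whose frequencies have $\ell_1$ norm at most $2k$. By Lemma~\ref{lem:compress} with $K=2k$, we can replace $\phi_1$ by a function of cost $O(\Gamma(N,k)/\log k)$ and keep $f(z)\ne0$. Do the same for $\phi_2$, $\phi_3$ and $\phi_4$ in turn. The resulting state costs $O(n^2+\Gamma(N,k)/\log k)$ gates. This has the required order, since $\log k=\Theta(\log(nk))=O(n)$ and $\Gamma(N,k)\ge\min(N,k)\ge n^3$.
\end{proof}

This completes the proof of Theorem~\ref{thm2}.

\subsection{Proof of Corollary 2}

The expansion in spherical harmonics, restricted to phase-invariant functions, gives $L^2(\cX,\mu)=\bigoplus_j\cH_j$. The operator $-\Delta_S$ acts on $\cH_j$ as multiplication by $4j(j+N-1)$. By the definition of $\kappa$, the networks approximate every element of $\cH_j$ with $j<\kappa$; constants are covered by Lemma~\ref{lem:sigmoid}. This gives the upper bound in Eq.~\eqref{eq:sobolev}.

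The networks do not approximate all of $\cP_\kappa$. By Lemma~\ref{lem:criterion}(i), some nonzero $h\in\cH_j$ with $j\le\kappa$ vanishes on all their probes. By Lemma~\ref{lem:criterion}(ii), $h$ is orthogonal to all the networks, which forces $j=\kappa$. A suitable multiple of $h$ attains equality in Eq.~\eqref{eq:sobolev}.

For $k\le N^{3/4}$, Theorem~\ref{thm2} reads $G_k=\Theta(n+nk/\log(nk))$. Let $Cn\le G\le\sqrt N$ and $k=\lceil\gamma G\log G/n\rceil$, where $\gamma>0$ is a constant. A large $C$ forces $n$ to be large, and then $k\le N^{3/4}$ and $nk/\log(nk)$ lies between $\gamma G/2$ and $2\gamma G$. Thus $G_k\le G$ for a small enough $\gamma$, and $G_k>G$ for a large enough $\gamma$, once $C$ is sufficiently large. Since $G_k$ is nondecreasing in $k$, we conclude that $\kappa=\Theta(G\log G/n)$. \qed

\end{document}
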